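# Asymptotic dependence derived from polynomial skewing of normal distributions and processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A skew-normal process is a Gaussian process multiplied by a random sign that is selected by a linear rule, and its extremes at distinct sites are asymptotically independent. We ask which max-stable limits appear when the rule is polynomial. Every density proportional to $\phi_d(x;\Omega)\Phi\{P(x)\}$, with $P$ a polynomial, is shown to lie in a max-domain of attraction. The limiting angular measure in the interior of the simplex is either zero or of one of four types. A converse characterises the limits without boundary mass that are bivariate or absolutely continuous. For odd cubic $P$ and $d\ge3$, joint asymptotic dependence of all components forces a Hüsler–Reiss limit, and we find exactly when this occurs. Finally, every Brown–Resnick process built from a continuous Gaussian process on a compact set is the limit of maxima of iid copies of a suitable Gaussian process, with its sign selected by a cubic rule.

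## 1 Introduction

Max-stable processes describe the joint behaviour of large values over a region. Let $M_n$ be the pointwise maximum of $n$ independent and identically distributed (iid) copies of a continuous process on a compact metric space $\mathbb S$. Taking $\mathbb S=I=\{1,\dots,d\}$ covers random vectors. On the Gumbel scale, many of the possible limits of $(M_n-b_n)/a_n$ can be written as
$$
U(s)=\max_{i\ge1}\{\zeta_i+W_i(s)\}-\log \mathbb E\, e^{W(s)},\qquad s\in\mathbb S,\tag{1}
$$
where the $\zeta_i$ form a Poisson process with intensity $e^{-y}dy$ and the $W_i$ are independent copies of a process $W$. For Gaussian $W$ this is the Brown–Resnick process (Brown and Resnick, 1977; Kabluchko et al., 2009). Its finite-dimensional laws are those of Hüsler and Reiss (1989), and depend only on $\Gamma_{ij}=\mathrm{Var}\{W(s_i)-W(s_j)\}$.

A fixed non-degenerate normal distribution has no such limit, since its components are asymptotically independent (Sibuya, 1960). The usual remedies let the correlations tend to one with $n$, or add a common factor with a heavier tail (Krupskii et al., 2018). Skewed models have followed the same routes. The skew-normal and extended skew-normal distributions are asymptotically independent (Padoan, 2011; Beranger et al., 2018). Dependent limits have been obtained from triangular arrays (Hashorva and Ling, 2016; Beranger et al., 2018), or by placing a skew-normal process inside a spectral representation, as for the extremal skew-$t$ process of Beranger et al. (2017) and the model of Zhong et al. (2024). The closest work to ours is Lysenko et al. (2009), which gives sufficient conditions on a general skewing function for asymptotic independence. Balkema and Nolde (2010, 2012) relate asymptotic independence and dependence of light-tailed densities to the shape of their level sets.

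Beranger et al. (2017, Section 2.2) simulate a skew-normal process from a Gaussian process $X$ by returning either $X$ or $-X$, according to a noisy linear functional of $X$. This suggests a question. *Can the choice of a single sign create asymptotic dependence if the functional is a polynomial, and which max-stable models then arise?* To our knowledge, these limits have not been studied.

Degree three is already enough. Let $\bar\Omega$ be a $2\times2$ correlation matrix with correlation $\omega\in(0,1)$, and let $\alpha,\gamma>0$ with $\alpha^2<\omega/(1-\omega^2)$. We show that the density
$$
2\phi_2(x;\bar\Omega)\,\Phi\big[-(x_1+x_2)\{\alpha+\gamma(x_1-x_2)^2\}\big]\tag{2}
$$
is attracted to the Hüsler–Reiss distribution with
$$
\Gamma_{12}=\frac{\{1+2\alpha^2(1+\omega)\}^2}{2\alpha\gamma(1+\omega)^2}.\tag{3}
$$
The skew-normal distribution is the boundary case $\gamma=0$, where $\Gamma_{12}=\infty$.

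Section 2 shows that a limit exists for every polynomial and gives a criterion for computing it. Section 3 classifies the limits, Section 4 treats cubic skewing, and Section 5 constructs Brown–Resnick processes. A Discussion follows, and the proofs are in the Appendix.

## 2 Preliminary results on polynomial skew-normal distributions

We write $\phi_d(\cdot\,;\Omega)$ for the centred normal density with positive definite covariance matrix $\Omega$, $\Phi$ for the standard normal distribution function, and $\mathbf 1$ for the vector of ones. Products and ratios of vectors are componentwise.

### 2.1 The polynomial skew-normal distribution

**Definition 1.** Let $X\sim\mathcal N_d(\Omega)$ and $X_0\sim\mathcal N(0,1)$ be independent, and let $P$ be a real polynomial on $\mathbb R^d$. We write $Z\sim\mathcal{PSN}_d(\Omega,P)$ if $Z$ has the law of $X$ given $X_0<P(X)$. Its density is
$$
f(x)=\phi_d(x;\Omega)\,\Phi\{P(x)\}\big/\Pr\{X_0<P(X)\}.
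$$

Affine $P$ gives the extended skew-normal distribution. If $P$ is odd, then the denominator is $1/2$ and we obtain the flexible skew-normal family of Ma and Genton (2004). In that case we may take $Z=X$ if $X_0<P(X)$, and $Z=-X$ otherwise.

**Proposition 1.** Let $Z\sim\mathcal{PSN}_d(\Omega,P)$. There are vectors $a_n>0$ and $b_n$ such that $(M_n-b_n)/a_n$ converges weakly to a max-stable vector with standard Gumbel margins. Moreover, with $u_n=(2\log n)^{1/2}$, there is $\beta\in[0,\infty)^d$ such that
$$
b_n/u_n\to\beta,\qquad u_na_n\to\beta.\tag{4}
$$
Proof in Appendix A.1.

We call the law of this vector the *limit of $Z$*.

### 2.2 Extremes along a ridge

Dependent limits arise when large observations gather on a ridge whose width is inversely proportional to its distance from the origin. The next result is a variant of the lemma of Breiman (1965) for this situation.

**Proposition 2.** Let $Z=T+V$, where $(T,V)$ is a random element of $\mathbb R\times C(\mathbb S)$, and put $V^*=\max(0,\sup V)$. Suppose that the following hold for some $\theta>0$.

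1. For large $t$, $T$ has a density asymptotic to $g(t)e^{-\theta t^2/2}$, where $g>0$ is continuously differentiable and $g'/g\to0$.
2. As $t\to\infty$, the law of $\theta tV$ given $T=t$ converges weakly in $C(\mathbb S)$ to that of a process $W$ with $\mathbb E\,e^{\sup W}<\infty$.
3. There is $\psi\ge0$ with $\int_0^\infty e^z\psi(z)dz<\infty$ such that, for all large $t$ and $0\le r\le t$,
$$e^r\Pr(V^*>r\mid T=t)\le\psi(\theta tr+\theta r^2/2).$$
4. $\Pr(T<x/2,\ \sup Z>x)=o\{\Pr(T>x)\}$ as $x\to\infty$.

If $\Pr(T>b_n)=1/n$, then $\theta b_n(M_n-b_n)\Rightarrow\max_i(\zeta_i+W_i)$ in $C(\mathbb S)$.

Proof in Appendix A.2.

## 3 Spectral representation of the limits

Consider a max-stable law on $\mathbb R^d$ with standard Gumbel margins. Its exponent measure lives on $[-\infty,\infty)^d$. The restriction $\Lambda$ of this measure to $\mathbb R^d$ corresponds to the angular mass in the interior of the simplex, and satisfies
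$$
\Lambda(B+t\mathbf 1)=e^{-t}\Lambda(B),\qquad t\in\mathbb R.\tag{5}
$$
Write $y=y_1\mathbf 1+w$ with $w\in\mathbb H=\{w\in\mathbb R^d:w_1=0\}$. Then $\Lambda(dy)=e^{-y_1}dy_1\,\mu(dw)$ for a finite measure $\mu$, which we call the *profile*. For the limit of $Z$, with $F_j$ the distribution function of $Z_j$,
$$
\lim_{n\to\infty}n\Pr\{F_j(Z_j)>1-1/n,\ j\in I\}=\int e^{\min_j w_j}\mu(dw).
$$
Hence $\mu\neq0$ exactly when all $d$ components are jointly asymptotically dependent.

Conversely, call a non-zero measure $\mu$ on $\mathbb H$ *admissible* if $\int e^{w_j}\mu(dw)<\infty$ for all $j\in I$. It *generates* the law (1) with $W\sim\mu/\mu(\mathbb H)$. A max-stable law with no angular mass on the boundary of the simplex is generated by its own profile.

**Theorem 1 (Limits of polynomial skewing).** Let $d\ge2$ and $K\ge1$.

1. Let $Z\sim\mathcal{PSN}_d(\Omega,P)$ with $\deg P\le K$, and suppose that its limit has profile $\mu\ne0$. Then one of the following holds, for some polynomial $R$ on $\mathbb H$, $\lambda\in\mathbb R^d$ and $c>0$:

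   (a) $\mu(dw)=e^{R(w)}dw$, with $2\deg R\le K+1$;

   (b) $\mu(dw)=c\,e^{-\lambda^\top w}\,\Phi\{R(w)\}\,dw$, with $2\deg R\le K$;

   (c) $\mu(dw)=c\,e^{-\lambda^\top w}\,1\{R(w)>0\}\,dw$, with $2\deg R\le K-1$;

   (d) $\mu$ is carried by the global maximisers of $R$, which is non-constant with $2\deg R\le K$.

2. Let $\mu$ be an admissible measure that has the form (a), (b) or (c) for some polynomial $R$, or has finite support. Then $\mu$ generates the limit of some $\mathcal{PSN}_d(\Omega,P)$. Except possibly for (b), $P$ can be chosen odd. One can take $\deg P=2\deg R-1$ for (a), and $\deg P=2\deg R$ for (b).

Proof in Appendix A.3.

Measures of type (d) are singular, and have finite support when $d=2$. Among max-stable laws without boundary mass, Theorem 1 therefore gives two characterisations. A bivariate law is a limit if and only if its profile is of type (a), (b) or (c), or has finite support. In any dimension, a law with an angular density is a limit if and only if its profile is of type (a), (b) or (c).

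Finitely supported profiles generate all max-linear models with positive coefficients. So the limits obtained by changing the sign of a normal vector are weakly dense among all max-stable laws with standard Gumbel margins.

On the other hand, the bivariate extremal-$t$ and extremal skew-$t$ laws are not limits of any $\mathcal{PSN}_2$ distribution. By the form of their angular densities (Beranger et al., 2017, Section 4), their profile densities lie between two multiples of $e^{w/\nu}(1+e^{2w/\nu})^{-(\nu+2)/2}$. An integrable, everywhere positive density of type (a)–(c) decays faster than exponentially in at least one direction.

Taking $K=1$ and $d=2$ leaves no finite non-zero profile, which recovers the asymptotic independence of the extended skew-normal distribution.

## 4 Cubic skewing and the Hüsler–Reiss distribution

The simplest skew-symmetric model beyond the skew-normal has $P=L+F$, with $L$ a linear form and $F$ a cubic form. In three or more dimensions it allows only one kind of joint dependence.

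**Theorem 2 (Cubic skewing).** Let $d\ge3$ and $Z\sim\mathcal{PSN}_d(\Omega,L+F)$. The following are equivalent.

1. The $d$ components of $Z$ are jointly asymptotically dependent.
2. The limit of $Z$ is a Hüsler–Reiss distribution, with all $\Gamma_{ij}$ finite.
3. There is $\sigma\in(0,\infty)^d$ with $\sigma^\top\Omega^{-1}\sigma=1$ such that

   (a) the quadratic form $Q(x)=-\sigma^\top\nabla F(x)$ vanishes on the line $\mathbb R\sigma$ and is positive elsewhere;

   (b) $\kappa=-L(\sigma)>0$;

   (c) $x^\top\Omega^{-1}x>1+\kappa^2$ whenever $x\notin\mathbb R\sigma$, $F(x)\ge0$ and $\max_jx_j/\sigma_j\ge1$.

In this case
$$
\Gamma_{ij}=\frac{(1+\kappa^2)^2}{2\kappa}\,\max\Big\{\Big(\frac{x_i}{\sigma_i}-\frac{x_j}{\sigma_j}\Big)^2:\ Q(x)\le1\Big\}.\tag{6}
$$
Statement 3 also implies statement 2 and (6) when $d=2$.

Proof in Appendix A.4.

In particular, any angular mass in the interior of the simplex excludes mass on its boundary. By Theorem 1 with quadratic $R$, every Hüsler–Reiss law with an angular density occurs.

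The bivariate case is richer. Here we identify $w\in\mathbb H$ with $w_2$.

**Proposition 3.** Let $d=2$, and let $\omega$ be the correlation associated with $\Omega$.

1. If $P=L+F$, then a non-zero profile is proportional to the law of $c_0+c_1N+c_2E$. Here $N$ is standard normal, $E$ is an independent standard exponential, and $(c_1,c_2)\ne(0,0)$.
2. Asymptotic dependence and asymptotic independence each hold on a non-empty open set of parameters $(\Omega,L,F)$.
3. If $\omega>0$, then every Hüsler–Reiss law with $0<\Gamma_{12}<\infty$ is the limit for some odd cubic $P$. If $\omega<0$, then every odd polynomial gives asymptotic independence.

Proof in Appendix A.5.

## 5 Application to Brown–Resnick processes

Let $W$ be a centred Gaussian process with continuous paths on the compact metric space $\mathbb S$. Since (1) depends only on the increments of $W$, we may assume that $W(s_0)=0$ at some site $s_0$. Let $\mathcal H$ be the Cameron–Martin space of $W$, with orthonormal basis $(e_k)$. For iid standard normal variables $\xi_0,\xi_1,\dots$ put
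$$
X(s)=\xi_0+\sum_{k\ge1}\varepsilon_k\xi_ke_k(s),
$$
where $\varepsilon_k>0$, $\sum_k\varepsilon_k<\infty$ and $\sup_s\sum_k\varepsilon_k^2e_k(s)^2\le1/16$. Such a sequence exists because $\sum_ke_k(s)^2=\mathrm{Var}\,W(s)$ is bounded. Define the odd cubic functional
$$
P(X)=-X(s_0)\big\{1+2\|X-X(s_0)\|_{\mathcal H}^2\big\}.
$$

**Theorem 3 (Brown–Resnick limit).** Let $X_0$ be standard normal and independent of $X$. Set $Z=X$ if $X_0<P(X)$, and $Z=-X$ otherwise. If $\Pr\{Z(s_0)>b_n\}=1/n$, then
$$
\big\{2b_n(M_n(s)-b_n)-\tfrac12\mathrm{Var}\,W(s)\big\}_{s\in\mathbb S}
$$
converges weakly in $C(\mathbb S)$ to the Brown–Resnick process (1).

Proof in Appendix A.6.

Neither the law of $Z$ nor the spatial scale changes with $n$, and $|Z|=|X|$ everywhere.

For example, let $W$ be Brownian motion on $[0,1]$. Take $e_k(s)=\sqrt2\sin\{(k-\frac12)\pi s\}/\{(k-\frac12)\pi\}$ and $\varepsilon_k=4^{-k}$. The rule becomes
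$$
P(X)=-X(0)\Big\{1+2\int_0^1X'(s)^2ds\Big\}.
$$
The paths of $Z$ are analytic, while the limit is the rough process originally found by Brown and Resnick (1977).

## 6 Discussion

The asymptotic independence of the skew-normal family is due to the linearity of its selection rule. Polynomial rules keep a density bounded by a multiple of a normal density, yet their limits are dense among max-stable laws. For modelling, the bivariate odd cubic family has an explicit normalising constant, is simulated by one change of sign, and contains open sets of both dependence classes.

Theorem 1 describes only the interior of the simplex. We have not classified the boundary masses in general, the limits of subvectors, the singular profiles for $d\ge3$, or the profiles of type (b) attainable with odd $P$. The Gaussian process in Theorem 3 is chosen to suit $W$ and is not stationary. Rates of convergence would also be needed before these limits are used for inference.

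## Appendix A: Proofs

The positive constants $c$ and $C$ may change from line to line.

### A.1 Proof of Proposition 1

By subanalytic we mean globally subanalytic, which includes semialgebraic. We use three published facts.

- **(F1)** The volume of a member of a semialgebraic family of bounded sets is, as a function of the parameters, a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions (Comte et al., 2000; Cluckers and Miller, 2011).
- **(F2)** The structure $\mathbb R_{\rm an,exp}$, generated by the subanalytic functions and $\exp$, is o-minimal. In particular, a bounded function of one variable that is definable in it has a limit at $+\infty$ (van den Dries and Miller, 1996).
- **(F3)** If $\Psi(x,s)$ is subanalytic, then for each $s$ either $\Psi(x,s)=0$ for all large $x$, or $\Psi(x,s)\sim c(s)x^p$ as $x\to\infty$ with $c(s)\ne0$. The exponent $p$ belongs to a finite set of rationals that does not depend on $s$ (van den Dries and Miller, 1996, Section 5).

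In (F3), the same alternative and the same $p$ hold for all large $s$, by o-minimality. The function $c(s)$ is subanalytic. So is the threshold in $x$ beyond which $\Psi=0$, or $\Psi/\{c(s)x^p\}\in[1/2,2]$. Applying (F3) to these two functions, we find a region $\mathcal D=\{s\ge s_0,\ x\ge s^M\}$ on which
$$
\Psi\equiv0\quad\text{or}\quad\Psi=\pm x^ps^q\,\Upsilon(x,s),\tag{7}
$$
where $\Upsilon$ is subanalytic and lies between two positive constants.

Regard $X$ and $X_0$ as linear functions of a standard normal vector $\xi\in\mathbb R^{d+1}$. Fix $j\in I$. For $x,s>0$ put
$$
A_x=\{\xi:X_0<P(X),\ X_j>x\},\qquad r(x)=\inf_{A_x}|\xi|^2/2,
$$
$$
v(x,s)=\mathrm{vol}\big(A_x\cap\{|\xi|^2/2<r(x)+s\}\big).
$$
The set $A_x$ is open and non-empty, so $v>0$. Fubini's theorem gives
$$
\Pr(Z_j>x)=c\,e^{-r(x)}\int_0^\infty e^{-s}v(x,s)\,ds.\tag{8}
$$
The function $r$ is semialgebraic and $r(x)\ge x^2/(2\Omega_{jj})$. Hence $r(x)\sim c_jx^{\gamma}$ and $r'(x)\sim c_j\gamma x^{\gamma-1}$, with $c_j>0$ and $\gamma\ge2$.

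Apply (7) to the functions inside the logarithms in (F1). As $\log\Upsilon$ is subanalytic, we obtain a finite sum
$$
v(x,s)=\sum_{k,l}\Psi_{kl}(x,s)(\log x)^k(\log s)^l\quad\text{on }\mathcal D,
$$
with subanalytic $\Psi_{kl}$. Apply (7) again, shrinking $\mathcal D$, and let $p_{kl}$ be the exponent of $x$ in each non-zero $\Psi_{kl}$. Let $(p,k)$ be the lexicographic maximum of the pairs $(p_{kl},k)$, and put $m(x)=x^p(\log x)^k$. Then for all large $x$ and all $s>0$,
$$
v(x,s)\le C\,m(x)(1+s)^C.\tag{9}
$$
On $\mathcal D$ this follows from the sum above, and for $s<s_0$ from monotonicity in $s$. For $x<s^M$ it follows from $v\le C\{r(x)+s\}^{(d+1)/2}$, since $r$ and $1/m$ grow at most polynomially.

By (F2), $v(x,s)/m(x)$ converges as $x\to\infty$ for each $s$. For large $s$ the limit is a non-empty sum of terms of exact order $s^{q}(\log s)^l$ with distinct values of $l$, and so is non-zero. Dominated convergence in (8) gives
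$$
\Pr(Z_j>x)\sim c\,m(x)e^{-r(x)}.
$$
For large real $n$, let $b_{n,j}$ be the large solution of $c\,m(b)e^{-r(b)}=1/n$, and put $a_{n,j}=1/r'(b_{n,j})$. Then $n\Pr(Z_j>b_{n,j}+a_{n,j}y)\to e^{-y}$. Also $r(b_{n,j})\sim\log n$ and $a_{n,j}\sim b_{n,j}/(\gamma\log n)$. This gives (4), with $\beta_j=(2c_j)^{-1/2}$ if $\gamma=2$, and $\beta_j=0$ otherwise.

Finally, fix $y\in\mathbb R^d$ and $J\subseteq I$ with $j\in J$, and put $x_i(n)=b_{n,i}+a_{n,i}y_i$. Formula (8) with $x=x_j(n)$ holds for $\Pr\{Z_i>x_i(n),\ i\in J\}$ once the constraints $X_i>x_i(n)$ are added to the volume. For fixed $s$, this smaller volume divided by $m\{x_j(n)\}$ is a function of $n$ that is definable in $\mathbb R_{\rm an,exp}$, by (F1). It is bounded by (9), and so converges.

By dominated convergence, $n\Pr\{Z_i>x_i(n),\ i\in J\}$ converges. Inclusion–exclusion shows that $\Pr(M_n\le b_n+a_ny)$ converges for every $y$. The margins converge to the standard Gumbel law, so the limit is a max-stable distribution function. ∎

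### A.2 Proof of Proposition 2

Write $b=b_n$. Condition 1 gives $\Pr(T>x)\sim g(x)e^{-\theta x^2/2}/(\theta x)$. By conditions 1 and 2, for each $A>0$ the finite measures
$$
n\Pr\big[\{\theta b(T-b),\theta bV\}\in\cdot\,\big]\quad\text{on }(-A,\infty)\times C(\mathbb S)
$$
converge weakly to $e^{-y}dy\otimes\Pr(W\in\cdot)$. Hence the sample points with $\theta b(T-b)>-A$ converge, as a finite point process, to the points $(\zeta_i,W_i)$ with $\zeta_i>-A$.

We now bound the effect of the other points. Fix $0<B<A$ and put $x=b-B/(\theta b)$, so that $n\Pr(T>x)\to e^B$. For $x/2\le t\le b-A/(\theta b)$ let
$$
r=x-t\in[0,t],\qquad z=\theta(x^2-t^2)/2=\theta tr+\theta r^2/2.
$$
For large $n$ we have $z\ge(A-B)/2$ and $g(t)\le g(x)e^r$. Therefore $\Pr(T\in dt)\le C\Pr(T>x)e^{r+z}dz$. Conditions 3 and 4 give
$$
\limsup_{n\to\infty}\,n\Pr\{\theta b(T-b)\le-A,\ \sup Z>x\}\le Ce^B\int_{(A-B)/2}^\infty e^z\psi(z)dz,
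$$
which tends to zero as $A\to\infty$. The corresponding mean number of Poisson points is at most $e^B\,\mathbb E(e^{\sup W};\sup W>A-B)$, which also tends to zero.

Thus the asserted convergence holds when both sides are truncated from below at $-B$. The limit process has a finite infimum almost surely, so letting $B\to\infty$ removes the truncation. ∎

The next lemma is used to check condition 3.

**Lemma 1.** Condition 3 holds if either of the following holds for all large $t$.

(i) $\Pr(\theta tV^*>\rho\mid T=t)\le Ce^{-2\rho}$ for all $\rho\ge0$.

(ii) $\mathbb S=I$, $\theta\le2$, $V\in\mathbb H$, and the conditional density of $w=\theta tv$ is at most $h(w)e^{-16|v|^2}$, where $h(w)dw$ is a fixed admissible measure.

*Proof.* Put $z=\theta tr+\theta r^2/2$. In case (i), $z\le\frac32\theta tr$, so $e^{r-2\theta tr}\le e^{-6z/5}$ for large $t$. We may take $\psi(z)=Ce^{-6z/5}$.

In case (ii), put $w^*=\max_jw_j$. On $\{w^*>\theta tr\}$ we have $|v|>r$ and
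$$
e^{r-16r^2}\le Ce^{-\theta r^2}\le Ce^{-2(z-w^*)_+}.
$$
We may take $\psi(z)=C\int h(w)e^{-2(z-w^*)_+}dw$, for which $\int e^z\psi(z)dz\le2C\int h(w)e^{w^*}dw<\infty$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Write $u=u_n$ and $P_n(y)=P(b_n+a_ny)$. By (4),
$$
\text{the coefficients of degree }k\text{ of }P_n\text{ are }O(u^{K-2k}).\tag{10}
$$
The measures $n\Pr\{(Z-b_n)/a_n\in\cdot\}$ converge vaguely on $\mathbb R^d$ to $\Lambda$ (de Haan and Ferreira, 2006, Ch. 6). By (4), their densities are
$$
c_n\,e^{-\lambda^\top y}\,\Phi\{P_n(y)\}\{1+o(1)\}
$$
locally uniformly. Here $\lambda_j=\beta_j(\Omega^{-1}\beta)_j$, and $c_n$ is a constant multiple of $n\phi_d(b_n;\Omega)\prod_ja_{n,j}$, so that $c_n\le Cn$. Hence
$$
c_n\Phi\{P_n(y)\}\,dy\ \to\ \tilde\Lambda(dy):=e^{\lambda^\top y}\Lambda(dy)
$$
vaguely, and $\tilde\Lambda$ is non-zero and locally finite.

Fix a norm on the polynomials of degree at most $K$. We pass to subsequences without comment.

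*Case 1: $P_n$ is bounded.* Then $P_n\to R$, with $2\deg R\le K$ by (10), and $\tilde\Lambda=c\,\Phi(R)\,dy$.

In the remaining cases $\|P_n\|\to\infty$ and $P_n/\|P_n\|\to R\ne0$, with $2\deg R\le K-1$ by (10).

*Case 2: $R$ is positive somewhere.* Then $\Phi(P_n)\to1\{R>0\}$ almost everywhere, and $\tilde\Lambda=c\,1\{R>0\}\,dy$.

*Case 3: $R\le0$ is non-constant.* If $R(y)<R(y')$, then the supremum of $\Phi(P_n)$ near $y$ is negligible compared with its infimum near $y'$. The mass near $y'$ stays bounded, so $y$ is not in the support of $\tilde\Lambda$. Thus $\tilde\Lambda$ is carried by the global maximisers of $R$.

*Case 4: $R$ is a negative constant.* Then $p_n=P_n(0)\to-\infty$ and $P_n/p_n\to1$ locally uniformly. Since $c_n\le Cn$ and $\tilde\Lambda\ne0$, we have $\Phi(p_n/2)\ge c/n$, and so $|p_n|=O(u)$. Put
$$
D_n=|p_n|(P_n-p_n).
$$
Its coefficients of degree $k$ are $O(u^{K+1-2k})$. As $(\log\Phi)'(x)\sim|x|$ when $x\to-\infty$,
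$$
\log\Phi\{P_n(y)\}-\log\Phi(p_n)=\{1+o(1)\}D_n(y)
$$
locally uniformly. There are two possibilities.

- *Case 4a:* $D_n\to D$. Then $2\deg D\le K+1$, $c_n\Phi(p_n)\to c\in(0,\infty)$, and $\tilde\Lambda=c\,e^{D}dy$.
- *Case 4b:* $\|D_n\|\to\infty$. Then $D_n/\|D_n\|$ tends to a non-constant polynomial, which we now call $R$, with $2\deg R\le K$. As in Case 3, $\tilde\Lambda$ is carried by the global maximisers of $R$.

It remains to pass from $\mathbb R^d$ to $\mathbb H$. Case 4a gives type (a) by restricting the density of $\Lambda$ to $\mathbb H$.

By (5), translation by $t\mathbf 1$ multiplies $\tilde\Lambda$ by $e^{(\lambda^\top\mathbf 1-1)t}$. In Cases 1 and 2 the density of $\tilde\Lambda$ is bounded, so $\lambda^\top\mathbf 1=1$ and $\tilde\Lambda$ is invariant. Using $R(t_0\mathbf 1+\cdot)$, for almost any $t_0$, gives types (b) and (c).

In Cases 3 and 4b, the support of $\tilde\Lambda$ is a union of lines parallel to $\mathbf 1$, on which $R$ is maximal. So $R$ is not a function of $y_1$ alone, and $R(t_0\mathbf 1+\cdot)$ is non-constant on $\mathbb H$ for some $t_0$. This gives type (d).

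*Part 2.* The function $\log\Phi$ is concave, and $t\le(\log\Phi)'(-t)\le t+1/t$ for $t>0$. Therefore
$$
\frac{\Phi(-t+\rho/t)}{\Phi(-t)}\le e^{\rho+\rho_+/t^2},\qquad\lim_{t\to\infty}\frac{\Phi(-t+\rho/t)}{\Phi(-t)}=e^\rho,\tag{11}
$$
where the limit is locally uniform in $\rho$.

Write $x=t\mathbf 1+v$ with $t=x_1$ and $v\in\mathbb H$. Choose $\Omega$ so that
$$
\phi_d(x;\Omega)\propto\exp\{-(t+\lambda^\top v)^2/2-16|v|^2\}.
$$
We apply Proposition 2 to $Z=T\mathbf 1+V$, with $\theta\in\{1,2\}$ and $w=\theta tv$. Once condition 1 holds, so does condition 4, because $\Pr(|V|>x/2)\le Ce^{-3x^2}$.

*Type (b).* Take $\theta=1$ and $P=R(tv)$. For $t>0$ the density of $(t,w)$ is proportional to
$$
t^{1-d}e^{-t^2/2}\,e^{-\lambda^\top w}\,\Phi(P)\,\exp\{-(\lambda^\top v)^2/2-16|v|^2\}.\tag{12}
$$
Dominated convergence gives conditions 1 and 2, with $g(t)=ct^{1-d}$ and $W\sim\mu/\mu(\mathbb H)$. Lemma 1(ii) gives condition 3.

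*Type (c).* Take $\theta=1$ and the odd polynomial $P=t^3R(tv)-t(1+|tv|^2)$. Then $\Phi(P)\to1\{R(w)>0\}$ as $t\to\infty$. For $t\ge1$,
$$
\Phi(P)\le1\{R(w)>0\}+\Phi(-1-|w|^2),
$$
so the same argument applies to (12).

*Type (a).* First, $R$ is bounded above. Otherwise the semialgebraic function $\rho\mapsto\max_{|w|\le\rho}R(w)$ would eventually exceed $\rho^\epsilon$, for some $\epsilon>0$. Then $R\ge\rho^\epsilon-1$ on a ball of radius $c\rho^{-\deg R}$, contradicting the integrability of $e^R$.

Rescale $\mu$ so that $R(0)=0$. Take $\theta=2$, $\lambda=0$ and
$$
P=-t+R(2tv)/t,
$$
which is an odd polynomial of degree $2\deg R-1$. The density of $(t,w)$ is proportional to
$$
t^{1-d}e^{-t^2/2}\,\Phi\{-t+R(w)/t\}\,e^{-16|v|^2}.\tag{13}
$$
By (11), dominated convergence gives conditions 1 and 2 with $g(t)=ct^{-d}$ and $W\sim\mu/\mu(\mathbb H)$. Lemma 1(ii) gives condition 3.

*Finite support.* Let the atoms be $w^{(1)},\dots,w^{(m)}$. Put
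$$
\Delta(w)=\prod_i|w-w^{(i)}|^2,\qquad d_i=\prod_{l\ne i}|w^{(i)}-w^{(l)}|^2.
$$
Choose a polynomial $S$ such that the numbers $d_i^{-(d-1)/2}e^{S(w^{(i)})}$ are proportional to the masses of the atoms. By subtracting a high power of $\Delta$ and then a constant, we may assume that $S$ is bounded above and $S(0)=0$.

Take $\theta=2$, $\lambda=0$ and the odd polynomial
$$
P=-t+S(2tv)/t-t\Delta(2tv).
$$
Then (13) holds with $S-t^2\Delta$ in place of $R$. For $t\ge1$, (11) gives
$$
\Phi(P)/\Phi(-t)\le Ce^{-t^2\Delta(w)}\le C\exp\{-ct^2\min_i|w-w^{(i)}|^2\}.
$$
On the set of points nearest to $w^{(i)}$, substitute $w=w^{(i)}+z/t$. There $\Phi(P)/\Phi(-t)\to\exp\{S(w^{(i)})-d_i|z|^2\}$. Dominated convergence gives conditions 1 and 2, with $g(t)=ct^{1-2d}$ and $W\sim\mu/\mu(\mathbb H)$. The same bound and Lemma 1(i) give condition 3. ∎

### A.4 Proof of Theorem 2

Whenever statement 3(a) holds, we rescale the coordinates so that $\sigma=\mathbf 1$, and put $t=\mathbf 1^\top\Omega^{-1}x$ and $v=x-t\mathbf 1$. The form $Q$ is invariant under translation along $\mathbf 1$, and $Q(v)\ge c|v|^2$. Integrating $\mathbf 1^\top\nabla F=-Q$ gives
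$$
x^\top\Omega^{-1}x=t^2+v^\top\Omega^{-1}v,\qquad P(x)=-t\{\kappa+Q(v)\}+L(v)+F(v).\tag{14}
$$
Put $\theta=1+\kappa^2$. Statement 2 clearly implies statement 1.

*Statement 1 implies statement 3.* With $K=3$, the polynomial $R$ in types (b)–(d) is affine. Type (d) is then impossible. Types (b) and (c) have density at least $ce^{-\lambda^\top w}$ on a half-space of $\mathbb H$, which is not integrable because $\dim\mathbb H\ge2$. So along a subsequence we are in Case 4a of Appendix A.3, with $\deg D\le2$.

By (5), $(\nabla^2D)\mathbf 1=0$. Since $\mu$ is finite, $\nabla^2D$ is negative definite on $\mathbb H$. We may assume that $|p_n|/u_n\to\kappa_0<\infty$. As $\nabla^2P=\nabla^2F$ is linear in $x$, (4) gives
$$
\nabla^2D=\kappa_0\,\mathrm{diag}(\beta)\,\nabla^2F(\beta)\,\mathrm{diag}(\beta).
$$
The kernel of this matrix is exactly $\mathbb R\mathbf 1$, so $\kappa_0>0$ and every $\beta_j>0$. Thus $-\nabla^2F(\beta)$ is positive semi-definite with kernel $\mathbb R\beta$. Since $\beta^\top\nabla F(x)=x^\top\nabla^2F(\beta)x/2$, this proves 3(a) with $\sigma\propto\beta$.

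Write $b_n=t_n\mathbf 1+v_n$, where $t_n\asymp u_n$ and $v_n=o(t_n)$. The vector $\nabla D_n(0)=|p_n|a_n\nabla P(b_n)$ is bounded, so $\nabla P(b_n)=O(1)$. Differentiating (14) in the direction $v_n$ gives
$$
-2t_nQ(v_n)+L(v_n)+3F(v_n)=O(|v_n|).
$$
As $F(v_n)=o(t_n|v_n|^2)$, it follows that $v_n=O(1/t_n)$. Hence $p_n=-\kappa t_n+O(1/t_n)$, and $\kappa_0>0$ proves 3(b).

The relation $c_n\Phi(p_n)\asymp1$ now reads $1/n\asymp t_n^{-d-1}e^{-\theta t_n^2/2}$. Also $b_{n,j}=t_n+O(1/t_n)$ and $a_{n,j}\asymp1/t_n$. So for each fixed $A$,
$$
\Pr(Z_j>t_n-A/t_n)=O\big(t_n^{-d-1}e^{-\theta t_n^2/2}\big).\tag{15}
$$
Suppose that 3(c) fails at a point $x^*$ with $x_j^*\ge1$. Consider $x=t_nx^*+y/t_n$, with $y$ in the unit ball centred at $-A\mathbf 1$. Then
$$
P(x)=t_n^3F(x^*)+t_n\{y^\top\nabla F(x^*)+L(x^*)\}+O(1/t_n).
$$
We have $F(x^*)\ge0$, $Q(x^*)>0$ and $y^\top\nabla F(x^*)\ge AQ(x^*)-|\nabla F(x^*)|$. So $P(x)\ge0$ for a large fixed $A$ and all large $n$. Since $x^\top\Omega^{-1}x\le\theta t_n^2+O(1)$,
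$$
\Pr\{Z_j>t_n-(A+1)/t_n\}\ge c\,t_n^{-d}e^{-\theta t_n^2/2}.
$$
This contradicts (15).

*Statement 3 implies statement 2, for $d\ge2$.* Choose $\eta\in(0,1)$ so small that $|F(v)|\le tQ(v)/2$ on the cone $\mathcal C=\{t>0,\ |v|\le\eta t\}$.

Let $\mathcal E$ be the closure of $\{x\notin\mathcal C:\max_jx_j\ge1\}$, which contains no multiple of $\mathbf 1$. By 3(c), $F<0$ on $\mathcal E\cap\{x^\top\Omega^{-1}x\le\theta\}$. By compactness, there are $\theta''>\theta$ and $\delta>0$ such that $F\le-\delta$ on $\mathcal E\cap\{x^\top\Omega^{-1}x\le\theta''\}$. On the dilation of this set by a large factor $z$ we have $\Phi(P)\le\Phi(-\delta z^3/2)$. Hence, for $\theta<\theta'<\theta''$,
$$
\Pr(Z\notin\mathcal C,\ \max_jZ_j>z)=O(e^{-\theta'z^2/2}).\tag{16}
$$

We apply Proposition 2 to $Z\,1\{Z\in\mathcal C\}$, for which condition 4 is trivial. With $w=\theta tv$, (14) becomes $P=-\kappa t+\rho/(\kappa t)$, where
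$$
\rho=\kappa\{-Q(w)/\theta^2+L(w)/\theta+tF(v)\}.
$$
On $\mathcal C$ we have $|tF(v)|\le Q(w)/(2\theta^2)$, and $tF(v)\to0$ for fixed $w$. By (11),
$$
\Phi(P)/\Phi(-\kappa t)\to\exp\{-\kappa Q(w)/\theta^2+\kappa L(w)/\theta\},
$$
and the ratio is at most $Ce^{-c|w|^2}$ for large $t$. Dominated convergence gives conditions 1 and 2, with $g(t)=ct^{-d}$ and a Gaussian $W$ whose increments have the variances (6). Lemma 1(i) gives condition 3.

Finally, $\log n\sim\theta b_n^2/2$. By (16), with probability tending to one no observation outside $\mathcal C$ has a component above $b_n-1$. These observations therefore do not affect the limit. ∎

### A.5 Proof of Proposition 3

*Part 1.* Apply Theorem 1 with $K=3$. Type (d) is impossible, and a finite measure of type (a) is proportional to a normal law. In types (b) and (c), $R$ is affine and, by integrability, non-constant. Type (c) is then a shifted and possibly reflected exponential law, up to a constant factor. Type (b) is the convolution of such a law with a normal law.

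*Part 2.* Suppose that $F$ is positive at both columns of $\Omega$, which is a non-empty open condition. Given $X_j>z$, the vector $X/z$ converges in probability to $\Omega_{\cdot j}/\Omega_{jj}$. Hence $\Pr(Z_j>z)\sim2\Pr(X_j>z)$. Since $f\le2\phi_2$, $Z$ inherits the asymptotic independence of $X$.

For dependence, put $t=x_1$ and $v=x_2-x_1$. Suppose that $F(x)=v\,G(x)$, with $G$ a positive definite quadratic form, and that
$$
\lambda=-\mathrm{Cov}(X_1,X_2-X_1)/\mathrm{Var}(X_2-X_1)>1.
$$
Such parameters exist. The real linear factor of $F$ is simple, so all nearby parameters have the same form after a slight rescaling of $x_2$. It is therefore enough to prove dependence in this case.

After a common rescaling, $x^\top\Omega^{-1}x=(t+\lambda v)^2+cv^2$. This exceeds $1$ when $v>0$ and $\max_jx_j\ge1$. Take $\mathcal C=\{t>0,\ |v|\le\eta t\}$ with $0<\eta<\min(1,\lambda-1)$. The proof of (16) applies with $\theta=1$, so we may again restrict to $\mathcal C$, where condition 4 is trivial.

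With $w=tv$, the density on $\mathcal C$ is proportional to $t^{-1}e^{-t^2/2}e^{-\lambda w}e^{-c'v^2}\Phi(P)$ for some $c'>0$, where
$$
P=t\{w\,G(1,1+v/t)+L(1,1+v/t)\}.
$$
Thus $\Phi(P)\to1\{w>w_0\}$ for $w\ne w_0=-L(\mathbf 1)/G(\mathbf 1)$. Also $\Phi(P)\le\Phi(cw)$ for $t\ge1$ and $w\le-C$. Dominated convergence gives conditions 1 and 2 with $W=(0,w_0+E/\lambda)$.

For condition 3, the conditional probability is at most $Ce^{-\lambda tr}$ and vanishes for $r>\eta t$. So we may take $\psi(z)=C\exp\{-z(1+\eta)/(1+\eta/2)\}$. By Proposition 2, the limit has a non-zero profile.

*Part 3.* We may assume unit variances. Let $\omega>0$ and consider (2). Statements 3(a) and 3(b) of Theorem 2 hold with
$$
\sigma=\{(1+\omega)/2\}^{1/2}\mathbf 1,\qquad\kappa=\alpha\{2(1+\omega)\}^{1/2},\qquad Q(x)=\gamma\{2(1+\omega)\}^{1/2}(x_1-x_2)^2.
$$
A point as in 3(c) has $x_1+x_2\le0$, and hence $|x_1-x_2|\ge2\sigma_1$. Therefore
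$$
x^\top\bar\Omega^{-1}x\ge\frac{(x_1-x_2)^2}{2(1-\omega)}\ge\frac{1+\omega}{1-\omega},
$$
which exceeds $1+\kappa^2$ when $\alpha^2<\omega/(1-\omega^2)$. Now (6) gives (3), and varying $\gamma$ gives every $\Gamma_{12}\in(0,\infty)$.

Let $\omega<0$ and let $P$ be odd, so that $Z=\pm X$. Let $q_j\to\infty$ be the $(1-1/n)$-quantile of $Z_j$. If $X_1>q_1$ and $X_2<-q_2$, then $Z_1>q_1$ or $Z_2>q_2$, so this event has probability at most $2/n$. Comparing $\phi_2(x_1,x_2)$ with $\phi_2(x_1,-x_2)$ gives
$$
\Pr(Z_1>q_1,Z_2>q_2)\le2\Pr(X_1>q_1,X_2>q_2)\le\frac4n\exp\Big(\frac{2\omega q_1q_2}{1-\omega^2}\Big)=o(1/n).
$$
∎

### A.6 Proof of Theorem 3

We apply Proposition 2 with $\theta=2$, $T=Z(s_0)$ and $V=Z-T$. The results used on Gaussian series, namely the Itô–Nisio theorem, the contraction principle and the inequalities of Fernique and Borell, are in Ledoux and Talagrand (1991, Chs. 2–4).

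Let $\pi_0$ be the law of $\sum_k\varepsilon_k\xi_ke_k$. Since $P$ is odd, $(T,V)$ has law
$$
2\phi(t)\,\Phi(-t-\delta)\,dt\,\pi_0(dv),\qquad\delta=2t\|v\|_{\mathcal H}^2.
$$
For $t>0$ write $\Phi(-t-\delta)=\Phi(-t)e^{-t\delta}J_t(v)$. The bounds on $(\log\Phi)'$ that precede (11) give
$$
\exp(-\delta^2/2-\delta/t)\le J_t\le1.
$$
Let $\pi_t$ be the probability measure $e^{-t\delta}\pi_0(dv)/N(t)$, where
$$
N(t)=\prod_k(1+4t^2\varepsilon_k^2)^{-1/2}.
$$
Under $\pi_t$, the coordinates of $v$ are independent centred normal variables with variances $\varepsilon_k^2/(1+4t^2\varepsilon_k^2)$. Consequently
$$
\int\delta\,d\pi_t=-\frac{N'(t)}{2N(t)}=\sum_k\frac{2t\varepsilon_k^2}{1+4t^2\varepsilon_k^2}\to0,
$$
because the $k$th term tends to zero and is at most $\varepsilon_k/2$. Hence $\int J_t\,d\pi_t\to1$, and condition 1 holds with $g(t)=N(t)/(\pi t)$. Moreover, the law of $V$ given $T=t$ is at most $2\pi_t$ for large $t$, and its total variation distance from $\pi_t$ tends to zero.

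Under $\pi_t$, the process $2tv$ has the law of
$$
W_t=\sum_k\gamma_k(t)\xi_ke_k,\qquad\gamma_k(t)=\frac{2t\varepsilon_k}{(1+4t^2\varepsilon_k^2)^{1/2}}\uparrow1.
$$
The series $\sum_k\xi_ke_k$ converges in mean in $C(\mathbb S)$ to a copy of $W$. By the contraction principle, the mean norm of each tail of the series for $W_t$ is at most that of the corresponding tail for $W$. Hence $W_t\to W$ in mean. The contraction principle and Fernique's theorem also give
$$
\mathbb E\,e^{2\|W_t\|_\infty}\le\mathbb E\,e^{2\|W\|_\infty}<\infty.
$$
This proves condition 2 and, by Lemma 1(i), condition 3.

The variances under $\pi_0$ are at most $1/16$, so Borell's inequality gives
$$
\Pr(V^*>x/2)\le2\pi_0(\sup v>x/2)\le e^{-2x^2\{1+o(1)\}}.
$$
Since $\Pr(T>x)=e^{-x^2\{1+o(1)\}}$, condition 4 holds. Proposition 2 and the identity $\log\mathbb E\,e^{W(s)}=\frac12\mathrm{Var}\,W(s)$ complete the proof. ∎
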